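# How Many Users Fit in a Contrastive Embedding? A Polynomial Law for InfoNCE Optima with a Fixed Number of Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent method for Bitcoin address clustering embeds addresses on a sphere using the InfoNCE loss, then identifies users by cutting a dendrogram. With infinitely many negatives the optimal embedding is uniform, which leaves room for exponentially many users. We show that with a fixed number $p$ of negatives the room is only polynomial. We assume an unrestricted encoder, correct labels, and anchors and negatives drawn from the same population. The temperature $\tau$ is fixed outside a countable set, and the dimension $d$ is large. There are an explicit integer $\kappa(\tau,p)$ and a cosine distance $\lambda_0(\tau,p)<1$ such that: (i) the optimal loss is below that of the uniform embedding by $\Theta(d^{-\kappa})$; (ii) every optimal encoder places two independent users within distance $\lambda_0$ with probability $\Theta(d^{-\kappa})$; (iii) a cut at any fixed height in $(\lambda_0,1)$ stops being perfect at order $d^{\kappa/2}$ users, and loses a constant fraction of them at order $d^{\kappa}$. For fixed $p$ and $\tau\to0$, we have $\kappa\sim1/(2\tau)$ and can take $\lambda_0=o(\tau)$.

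## 1 Introduction

A Bitcoin user may control many addresses, and address clustering tries to group addresses by owner. Rule-based methods sometimes merge different users, an error known as cluster collapse. Schnoering, Bresson and Vazirgiannis (2026) propose to detect such errors with learned embeddings.

**Contrastive Address Embeddings.** Their encoder maps addresses to unit vectors. It is trained with the InfoNCE loss (van den Oord et al., 2018), which compares an anchor address with another address of the same cluster and with $p$ negatives from other clusters. By default they use four negatives and 128 dimensions. They test on a new graph with about 141,000 clusters. Thus the negatives are few, the users far outnumber the dimensions, and the encoder must handle a graph it has not seen.

**Perfect Cuts.** The embeddings are clustered agglomeratively, and the dendrogram is cut at a cosine distance $\lambda$. The cut is perfect if it returns exactly the users. Schnoering et al. give a spectral condition under which a linearized network admits a perfect cut. That condition does not involve the loss, so it leaves open whether training favors separated users.

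**Capacity.** We ask how many users an *optimal* encoder keeps apart at a given height. Geometry allows exponentially many in $d$, and the infinite-negative limit of InfoNCE attains this. A finite number of negatives changes the answer. The penalty for a negative saturates as it approaches the anchor. An encoder can therefore gain by putting a few pairs of users very close together, provided it spreads the other pairs more evenly than chance would.

**Contributions.** We work with an unrestricted encoder, correct labels and equally weighted users. We fix $p$, fix $\tau$ outside a countable set, and take $d$ large.

1. We determine the order $d^{-\kappa}$ of both the gain over the uniform embedding and the probability that two users are close under any optimum (Theorem 3). The exponent is read off from the Taylor polynomials of one explicit function.
2. We construct distributions that attain this order, by transporting random cosets of a binary code to the sphere (Lemma 2).
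3. We locate the thresholds $d^{\kappa/2}$ and $d^\kappa$ for perfect and almost perfect cuts at heights in $(\lambda_0,1)$ (Corollary 4). At the temperature and negative counts used by Schnoering et al., $\kappa=8$ and $\lambda_0=0.15$ (Proposition 6).

## 2 Related Work

**Optima of Contrastive Losses.** Wang and Isola (2020) showed that, as $p\to\infty$, InfoNCE is minimized by encoders that are constant on positive pairs and uniformly distributed. Zhao et al. (2026) give a recent proof that the uniform minimizer of this limit is unique. With at most $d+1$ balanced classes, the optimum is a regular simplex (Graf et al., 2021; Awasthi et al., 2022). Nguyen et al. (2026) treat imbalanced classes and list the case of more than $d+1$ classes as open. Jiang et al. (2024) study many classes for cross-entropy, in the limit of vanishing temperature.

**Energy Minimization on Spheres.** For $p=1$ our loss is a pair energy. Bilyk et al. (2021) proved that if an analytic pair energy is not minimized by the uniform measure, then its minimizers have supports with empty interior. Park (2026) obtains finite support for certain potentials when the support is semialgebraic. These results do not say how often two samples are close.

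We keep both $p$ and $\tau$ finite and give matching bounds in $d$. In particular, for the temperatures covered and large $d$, the uniform distribution is not an exact minimizer. This includes the case $p=1$ discussed in the appendix of Wang and Isola (2020).

## 3 Methodology

### 3.1 Methodology Overview

To separate the effect of the loss from that of the architecture, we allow every measurable encoder. The loss then becomes a function of a probability measure on the sphere $\mathbb S^{d-1}$. We compare its minimizers with the uniform measure $\sigma$.

### 3.2 Sampling Model and Loss

Users are drawn from an atomless standard probability space. Each owns a finite set of at least two addresses. An address, together with its graph context, determines its owner. Draw a user and two distinct addresses $X,X^+$ of that user uniformly. Let $X_1^-,\dots,X_p^-$ be independent copies of $X$, independent of this pair. This is the many-user version of the sampler of Schnoering et al. with uniform cluster sampling ($\alpha=0$ in their notation).

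With $\beta=1/\tau$, the loss of an encoder $g$ with values in $\mathbb S^{d-1}$ is

$$
\mathcal L(g)=\mathbb E\log\Bigl(1+\sum_{i=1}^p e^{\beta\,[\,g(X)\cdot g(X_i^-)-g(X)\cdot g(X^+)\,]}\Bigr).
$$

Let $\mu$ be the law of $g(X)$. Since $g(X)\cdot g(X^+)\le1$,

$$
\mathcal L(g)\ \ge\ L(\mu):=\mathbb E\log\Bigl(1+\sum_{i=1}^p e^{\beta(Y_0\cdot Y_i-1)}\Bigr),\qquad Y_0,\dots,Y_p\overset{\text{iid}}{\sim}\mu .
$$

Equality holds exactly when $g$ is constant on almost every user, and every $\mu$ arises from such an encoder. By weak compactness, $L$ has a minimum $L^*$. The optimal encoders are therefore those that are constant on almost every user and whose law minimizes $L$.

### 3.3 Cutting the Dendrogram

Draw $k$ independent users and embed their addresses. Build a single, average or complete linkage dendrogram for the cosine distance $1-x\cdot y$, and cut it at height $\lambda$. A user is *recovered* if its addresses form exactly one cluster. The cut is *perfect* if all users are recovered.

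## 4 Theoretical Results

**Notation.** For a finite measure $\nu$ on the sphere, put

$$
P_\nu(\lambda)=(\nu\otimes\nu)\{(x,y):1-x\cdot y\le\lambda\}.
$$

The standard bound on spherical caps gives $P_\sigma(\lambda)\le e^{-(1-\lambda)^2d/2}$ for $\lambda<1$.

Let $s_j=\iint(x\cdot y)^j\,d\sigma\,d\sigma$. It vanishes for odd $j$ and is $O(d^{-j/2})$ for fixed even $j$. For a probability measure $\mu$, let $\Delta_j=\int x^{\otimes j}\,d(\mu-\sigma)$. Expanding the square gives

$$
M_j(\mu):=\|\Delta_j\|^2=\iint(x\cdot y)^j\,d\mu\,d\mu-s_j\ \ge\ 0. \tag{1}
$$

Suppose one negative has similarity $t$ to the anchor and the others are orthogonal to it. Up to an additive constant, the loss is then

$$
f(t)=\log(1+\theta e^{\beta t})=\sum_{j\ge0}f_jt^j,\qquad \theta=\frac1{e^\beta+p-1}.
$$

The singularities of $f$ satisfy $\operatorname{Re}t\ge1$ and $|\operatorname{Im}t|\ge\pi\tau$, so $\sum_j|f_j|<\infty$. Write $R_j(t)=f(t)-\sum_{i\le j}f_it^i$, and define

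$$
m=\min\{j\ge1:\ R_j(t)<0\text{ for some }t\in(0,1]\},\qquad \kappa=\lfloor m/2\rfloor .
$$

Thus $m$ is the first degree at which a Taylor polynomial overshoots $f$ on $(0,1]$. We call $\tau$ *critical* if $m$ is even and $R_{m-1}$ has a zero in $(0,1]$. We call $\lambda_0\in(0,1)$ *admissible* if $f_{2\kappa+1}\ge0$ and $R_{2\kappa+1}\ge0$ on $[-1,1-\lambda_0]$.

### 4.1 Results

The first lemma shows that the exponent is well defined, and supplies the inequality that limits the possible gain.

**Lemma 1.** *We have $2\le m<\infty$ and $f_1,\dots,f_m>0$. For each $p$, at most countably many temperatures are critical. If $\tau$ is not critical, there is $c_0>0$ such that $R_{2\kappa-1}(t)\ge c_0t^{2\kappa}$ on $[-1,1]$.*

To first order, $L(\mu)-L(\sigma)$ equals $p\sum_jf_jM_j$. Placing $N$ independent points on the sphere makes every $M_j$ about $1/N$, which increases the loss. To decrease it, we must remove the first $m$ terms and keep the later ones. The next lemma removes the first $2\kappa$ terms with $N$ of order $d^\kappa$, and lets us reweight the rest.

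**Lemma 2.** *Fix an integer $\kappa\ge1$, a number $\varepsilon\in(0,1)$, and a finitely supported probability measure $\zeta$ on $(-1,1)$ with moments $\zeta_j$. There is $K$ such that, for all large $d$, some $N\in[d^\kappa,Kd^\kappa]$ and some random probability measure $\mu$ on $\mathbb S^{d-1}$ satisfy*

$$
N\,\mathbb EM_j(\mu)\le2\quad(j\ge1),\qquad
\bigl|N\,\mathbb EM_j(\mu)-\zeta_j^2\,\mathbf 1_{\{j>2\kappa\}}\bigr|\le\varepsilon\quad(1\le j\le1/\varepsilon).
$$

Together, the lemmas determine the order of the gain and force every optimum to contain close pairs.

**Theorem 3.** *Fix $p\ge1$ and a non-critical $\tau>0$. There are $c,C>0$, $\lambda_0\in(0,1)$ and $d_0$, depending only on $\tau$ and $p$, such that the following holds for $d\ge d_0$.*

*(i) The optimal loss satisfies $2c\,d^{-\kappa}\le L(\sigma)-L^*\le C\,d^{-\kappa}$.*

*Moreover, let $\mu$ be any probability measure with $L(\mu)\le L^*+c\,d^{-\kappa}$.*

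*(ii) For every $\lambda\in(0,1)$, we have $P_\mu(\lambda)\le C(1-\lambda)^{-2\kappa}d^{-\kappa}$.*

*(iii) For every measure $\nu$ with $0\le\nu\le\mu$ and total mass at least $1-c$, we have $P_\nu(\lambda_0)\ge c\,d^{-\kappa}$.*

*If an admissible value exists, $\lambda_0$ may be taken to be any admissible value.*

Part (iii) says that the close pairs survive the removal of any small group of users. It also shows that a constant fraction of users lies in $O(d^\kappa)$ caps of radius $\lambda_0$. Indeed, the points whose cap has mass at least $cd^{-\kappa}$ carry mass more than $c$; otherwise the restriction of $\mu$ to the other points would violate (iii). Caps around $\lceil d^\kappa/c\rceil$ independent samples cover each such point with probability at least $1-1/e$.

For the dendrogram, the theorem gives two thresholds.

**Corollary 4.** *In the setting of Theorem 3, fix $\lambda\in(\lambda_0,1)$. There is $C'=C'(\tau,p,\lambda)$ such that the following holds for every optimal encoder and every $k\ge2$.*

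*(a) The cut is perfect with probability at least $1-C'k^2/d^{\kappa}$ and at most $C'(d^\kappa/k^2+1/k)$.*

*(b) The expected fraction of unrecovered users is at most $C'k/d^{\kappa}$. With probability at least $1-C'd^\kappa/k$, more than $ck$ users are unrecovered.*

The obstruction is not caused by testing on new users. Consider a finite training set of $k$ users, each with at least two addresses. Choose the anchor's user uniformly, and each negative's user uniformly among the others. Addresses are uniform within users.

**Corollary 5.** *In the setting of Theorem 3, there is $C''=C''(\tau,p)$ such that the following holds for $k\ge C''d^\kappa$. In every assignment of unit vectors to addresses that minimizes this finite InfoNCE loss, any $(1-c)k$ or more users include two users with addresses at distance at most $\lambda_0$.*

So, at a global optimum with this many users, the inter-cluster separation assumed by Schnoering et al. cannot exceed $\lambda_0$. All proofs are in Appendix A.

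### 4.2 Related Work

Inequality (1) goes back to Sidelnikov (1974). Bounding an energy through a polynomial minorant is the linear programming method of Delsarte, Goethals and Seidel (1977) and Yudin (1993). The codes in Lemma 2 are dual BCH codes, whose limited independence and nearly binomial check weights are classical (MacWilliams and Sloane, 1977; Alon et al., 1986).

Kuperberg (2006) used these codes to obtain cubature formulas of optimal order on the cube. They do not transfer directly to the sphere: the normalized hypercube has $M_4\sim4/d^3$, which is too large for us once $\kappa\ge3$. We know of no positively weighted spherical designs of strength $2\kappa$ with $O(d^\kappa)$ points for general $\kappa$; see Dillon (2025). Lemma 2 avoids this problem. It moves the cube onto the sphere by a nearly linear random map, and pays only a small multiple of $1/N$ for the nonlinearity.

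## 5 Illustrating the Exponent

Let $\Phi$ be the standard normal distribution function, and let $z_*\approx0.505$ solve $\Phi(z_*)=\log2$.

**Proposition 6.**

*(a) For fixed $p$ and $\tau\to0$,*
$$
\kappa=\frac1{2\tau}+\frac{z_*+o(1)}{2\sqrt\tau}.
$$
*For each fixed $w>0$, the value $\lambda_0=w\tau$ is admissible once $\tau$ is small enough.*

*(b) For fixed $\tau$ and $p\to\infty$, we have $\kappa=\frac12\log_2p+O(1)$.*

*(c) For $\tau=0.07$ and $1\le p\le64$, the temperature is not critical, $\kappa=8$, and $\lambda_0=0.15$ is admissible.*

The proof is in Appendix B. Part (a) shows that, at low temperature, the crowded users are much closer than the scale $\tau$ on which the loss varies. Part (b) shows that the exponent grows only logarithmically in the number of negatives. Part (c) covers every value of $p$ tested by Schnoering et al.

## Conclusion and Limitations

Under the assumptions of Theorem 3, an optimal InfoNCE encoder separates only polynomially many users at any fixed cut height in $(\lambda_0,1)$, and the exponent is determined exactly. The loss can therefore cause cluster collapse even when the labels are correct.

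The result is asymptotic in $d$ and gives no numerical capacity at $d=128$. It concerns losses within $O(d^{-\kappa})$ of the optimum, an accuracy that training may not reach. We do not show that distinct users coincide, and we do not cover cuts below $\lambda_0$. When no admissible value exists, we know only that $\lambda_0<1$. Critical temperatures and size-biased anchors are also not covered.

**Broader Impact.** Two addresses can have close embeddings purely because of the training objective. Closeness alone should not be treated as proof of common ownership.

## A Proofs of Section 4

### A.1 Proof of Lemma 1

**Finiteness.** Convexity of $f$ gives $m\ge2$. If $R_j\ge0$ on $(0,1]$, then $f_{j+1}\ge0$. So $m=\infty$ would make every coefficient nonnegative. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive real point of its circle of convergence. But $f$ has finite radius and is analytic on $\mathbb R$. Hence $m<\infty$.

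The same observation gives $f_j\ge0$ for $j\le m$. At a point $t\in(0,1]$ where $R_m(t)<0$, we have $f_mt^m=R_{m-1}(t)-R_m(t)>0$. So $f_m>0$.

**Signs of derivatives.** Write $f(t)=F(a+\beta t)$, with $F(y)=\log(1+e^y)$ and $a=\log\theta$. By induction, for $n\ge2$,

$$
F^{(n)}(y)=\frac{uE_n(u)}{(1+u)^n},\qquad u=e^y,
$$

where $E_n$ is a polynomial of degree at most $n-2$ with $E_n(0)=1$. Thus $F^{(n)}$ tends to zero at $\pm\infty$ and is positive near $-\infty$. Rolle's theorem and the degree bound show inductively that $F^{(n)}$ has exactly $n-2$ real zeros, all simple. They also show that $F^{(n+1)}$ has exactly one zero in each of the $n-1$ open intervals these zeros determine.

Let $y_n$ be the least zero of $F^{(n)}$, with $y_2=+\infty$. Then $y_{n+1}<y_n$, and $F^{(n+1)}(y)<0$ for real $y$ with $y_{n+1}<y\le y_n$. Since $F^{(n)}(a)\ge0$ for $n\le m$, induction gives $a\le y_m$. The inequality is strict because $f_m>0$. Therefore $f^{(j)}>0$ on $(-\infty,0]$ for $1\le j\le m$.

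**The remainder.** As $2\kappa\le m$, Taylor's formula shows that the continuous function $R_{2\kappa-1}(t)/t^{2\kappa}$ is positive on $[-1,0]$. If $m$ is odd, it is positive on $(0,1]$ because $R_{2\kappa-1}=R_{2\kappa}+f_{2\kappa}t^{2\kappa}$. If $m$ is even, it is positive there by non-criticality. Compactness gives $c_0$.

**Critical temperatures.** Fix $p$ and an even value of $m$. The number $R_{m-1}(1)$ is analytic in $\beta$ and tends to $\log2$ as $\beta\to\infty$. It therefore vanishes for only countably many $\beta$.

Suppose instead that $\beta$ is critical with this value of $m$ and with a zero at $t<1$. Put $y=a+\beta t$, so that

$$
R_{m-1}(t)=F(y)-\sum_{j<m}F^{(j)}(a)\frac{(y-a)^j}{j!}.
$$

At fixed $y$, the derivative in $a$ is $-F^{(m)}(a)(y-a)^{m-1}/(m-1)!<0$. Decreasing $\beta$ slightly increases $a$ and keeps $(y-a)/\beta$ in $(0,1)$, so it makes $R_{m-1}$ negative somewhere on $(0,1)$. Each such $\beta$ thus has an interval to its left containing no other such value. There are only countably many. ∎

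### A.2 Proof of Lemma 2

All limits are as $d\to\infty$. The integer $b$ is chosen in Step 2 and depends only on $\varepsilon$.

**Step 1: the code.** Let $\mathbb F$ be the field whose order is the least power of two exceeding $bd$. Put $n=|\mathbb F|-1$ and $N=|\mathbb F|^\kappa$. Then $d^\kappa\le N\le(2b)^\kappa d^\kappa$.

Index the coordinates of $\{\pm1\}^n$ by $z\in\mathbb F\setminus\{0\}$, and write $\chi_S(\xi)=\prod_{z\in S}\xi(z)$. For $v\in\mathbb F^\kappa$, define

$$
\omega_v(z)=(-1)^{\operatorname{Tr}(v_1z+v_2z^3+\dots+v_\kappa z^{2\kappa-1})},
$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Call $S$ a *check* if $\sum_{z\in S}z^i=0$ for all odd $i$ with $1\le i<2\kappa$. The average of $\chi_S(\omega_v)$ over $v$ is $1$ if $S$ is a check and $0$ otherwise. Let $A_r$ be the fraction of $r$-element sets that are checks.

By squaring, the power sums of a check vanish for all $1\le i\le2\kappa$. A Vandermonde determinant then gives $A_r=0$ for $1\le r\le2\kappa$.

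Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38) states that a polynomial $Q$ over $\mathbb F$ of odd degree $h$ satisfies $\bigl|\sum_{z\in\mathbb F}(-1)^{\operatorname{Tr}Q(z)}\bigr|\le(h-1)\sqrt{|\mathbb F|}$. Hence $\bigl|\sum_{z\ne0}\omega_v(z)\bigr|\le2\kappa\sqrt n$ for $v\ne0$ and large $n$. For complex $w$ with $|w|=n^{-1/2}$, it follows that

$$
\Bigl|\prod_{z\ne0}\bigl(1+\omega_v(z)w\bigr)\Bigr|
\le\exp\Bigl(\operatorname{Re}w\sum_{z\ne0}\omega_v(z)+\frac{n|w|^2}2\Bigr)\le e^{2\kappa+1}.
$$

The coefficient of $w^r$ in this product is $\sum_{|S|=r}\chi_S(\omega_v)$. Apply Cauchy's estimate, sum over $v\ne0$, and use $\binom nr\ge(n/r)^r$. This gives

$$
|NA_r-1|\le Ne^{2\kappa+1}(r/\sqrt n)^r .
$$

For $2\kappa<r\le\sqrt n/e$, the right side decreases in $r$, so it is $O(n^{-1/2})$. For $r>\sqrt n/e$, the number $N\zeta_r^2$ tends to zero uniformly, since $\zeta$ has finite support in $(-1,1)$. Therefore

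$$
\max_{1\le r\le n}\bigl|NA_r\zeta_r^2-\zeta_r^2\mathbf 1_{\{r>2\kappa\}}\bigr|\longrightarrow0. \tag{2}
$$

**Step 2: from the cube to the sphere.** Put $\eta=\varepsilon^2/4$. The central limit theorem holds in quadratic Wasserstein distance, because the second moments converge. So, for some $b$, we can couple $b$ independent uniform signs with a standard Gaussian that is within $\eta$ in $L^2$ of their sum divided by $\sqrt b$.

Take $\xi$ uniform in $\{\pm1\}^n$, and apply this coupling independently to $d$ disjoint blocks of $b$ coordinates. We obtain a standard Gaussian vector $G\in\mathbb R^d$. Let $V_i$ be the sum of block $i$ divided by $\sqrt{bd}$, and put $U=G/\|G\|$. Then $U$ has law exactly $\sigma$, and $\limsup\mathbb E\|U-V\|^2\le\eta^2$.

Expand the tensor-valued function $H_j(\xi)=\mathbb E[U^{\otimes j}\mid\xi]$ as $\sum_S\widehat H_j(S)\chi_S(\xi)$. Put

$$
W_{j,r}=\sum_{|S|=r}\|\widehat H_j(S)\|^2 .
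$$

By Parseval's identity, $\sum_rW_{j,r}\le1$. We claim that for fixed $j$ almost all of this weight lies at $r=j$.

We have $\|V\|\le\sqrt b$, and $\|V\|\to1$ in probability. Also,

$$
\|U^{\otimes j}-V^{\otimes j}\|\le j\max(1,\|V\|)^{j-1}\|U-V\|.
$$

Since $V$ is a function of $\xi$, conditional Jensen gives $\|H_j-V^{\otimes j}\|_{L^2}\le j\eta+o(1)$. An entry of $V^{\otimes j}$ with distinct indices is multilinear and homogeneous of degree $j$ in $\xi$, with squared $L^2$ norm $d^{-j}$. So the degree-$j$ part of $V^{\otimes j}$ has norm at least $1-o(1)$. Hence

$$
W_{j,j}\ge1-2j\eta-o(1). \tag{3}
$$

**Step 3: the measure.** Choose a uniform $\xi^0\in\{\pm1\}^n$ and an independent uniform permutation $\Pi$ of the coordinates. Given these, sample a point as follows.

1. Draw $v\in\mathbb F^\kappa$ uniformly and, independently, $s\sim\zeta$.
2. Draw a vector $\xi'$ of independent signs with mean $s$.
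3. Set $\xi(z)=\xi^0(z)\,\omega_v(\Pi z)\,\xi'(z)$.
4. Draw $U$ from its conditional law given $\xi$ in Step 2.

Let $\mu$ be the law of this point given $\xi^0$ and $\Pi$. Since $\widehat H_j(\varnothing)=\int x^{\otimes j}d\sigma$,

$$
\Delta_j=\sum_{S\ne\varnothing}\chi_S(\xi^0)\,\zeta_{|S|}\,\mathbf 1_{\{\Pi S\text{ is a check}\}}\,\widehat H_j(S).
$$

Averaging $\|\Delta_j\|^2$ over $\xi^0$ removes the cross terms. Averaging over $\Pi$ and using (2) then gives, uniformly in $j$,

$$
N\,\mathbb EM_j=\sum_{r\ge1}NA_r\zeta_r^2W_{j,r}=\sum_{r>2\kappa}\zeta_r^2W_{j,r}+o(1).
$$

The last sum is at most $1$. It differs from $\zeta_j^2\mathbf 1_{\{j>2\kappa\}}$ by at most $1-W_{j,j}$. By (3), this is at most $\varepsilon/2+o(1)$ for $j\le1/\varepsilon$. ∎

### A.3 Proof of Theorem 3

Constants depend only on $\tau$ and $p$ and may change between lines. We take $d$ sufficiently large.

Let $\pi_x$ be the law of $x\cdot Y$ for $Y\sim\mu$, and let $\pi=\int\pi_x\,d\mu(x)$. Let $\pi_0$ be the law of $x\cdot Y$ for $Y\sim\sigma$; it does not depend on $x$. Put

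$$
I=\int f\,d(\pi-\pi_0)=\sum_{j\ge1}f_jM_j,\qquad
D=d^{-\kappa}+\sum_{j=1}^{2\kappa}M_j,\qquad
\rho^2=\int t^2\,d\pi\ge\frac1d .
$$

Also write $\ell(t_1,\dots,t_p)=\log\bigl(1+\sum_ie^{\beta(t_i-1)}\bigr)$.

**Step 1: reduction to pairs.** We prove that, for every $\mu$,

$$
-C\rho D\ \le\ L(\mu)-L(\sigma)-pI\ \le\ CD/d. \tag{4}
$$

For smooth $\varphi$ on $[-1,1]$, put $\|\varphi\|=\max_{1\le j\le2\kappa}\sup|\varphi^{(j)}|$. Taylor's formula, with remainder at most $\|\varphi\|t^{2\kappa}$, shows that every probability law $\pi'$ on $[-1,1]$ satisfies

$$
\Bigl|\int\varphi\,d(\pi'-\pi_0)\Bigr|\le C\|\varphi\|\Bigl(d^{-\kappa}+\sum_{j=1}^{2\kappa}\Bigl|\int t^j\,d(\pi'-\pi_0)\Bigr|\Bigr). \tag{5}
$$

For $s>0$, let $\varphi_s(t)=\exp(-se^{\beta(t-1)})$. Put $\phi_x(s)=\int\varphi_s\,d\pi_x$ and $\phi_0(s)=\int\varphi_s\,d\pi_0$. The identity $\log(1+z)=\int_0^\infty(1-e^{-sz})e^{-s}\,ds/s$ gives

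$$
L(\mu)=\iint\bigl(1-\phi_x(s)^p\bigr)\,\frac{e^{-s}}s\,ds\,d\mu(x).
$$

For $v,w\in[0,1]$, we have $0\le v^p-w^p-pw^{p-1}(v-w)\le\binom p2(v-w)^2$. Hence

$$
L(\mu)-L(\sigma)=p\int\tilde f\,d(\pi-\pi_0)-\mathcal E,\qquad
0\le\mathcal E\le\binom p2\iint(\phi_x-\phi_0)^2\,\frac{e^{-s}}s\,ds\,d\mu(x).
$$

Here $\tilde f(t)=\mathbb E\,\ell(t,T_2,\dots,T_p)$, with independent $T_i\sim\pi_0$. Since $\mathbb ET_i=0$ and $\mathbb ET_i^2=1/d$, expanding in the $T_i$ gives $\|\tilde f-f\|\le C/d$. By (5), the first term is $pI+O(D/d)$.

To bound $\mathcal E$, note that $\|\varphi_s\|\le Cs(1+s)^{2\kappa}$ and $\int t^j\,d(\pi_x-\pi_0)=\langle x^{\otimes j},\Delta_j\rangle$. By Cauchy–Schwarz,

$$
\int\langle x^{\otimes j},\Delta_j\rangle^2d\mu
=\Bigl\langle\Delta_j\otimes\Delta_j,\int x^{\otimes2j}d\mu\Bigr\rangle
\le M_j\Bigl(\int t^{2j}d\pi\Bigr)^{1/2}\le\rho M_j .
$$

Applying (5) to $\pi_x$ therefore gives $\mathcal E\le C\bigl(d^{-2\kappa}+\rho\sum_{j\le2\kappa}M_j\bigr)\le C\rho D$. This proves (4).

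**Step 2: a gain of order $d^{-\kappa}$.** Choose $t\in(0,1)$ with $R_m(t)<0$. We first find $\zeta$ such that

$$
\sum_{j>2\kappa}f_j\zeta_j^2<0. \tag{6}
$$

If $m=2\kappa$, take $\zeta=\delta_{\sqrt t}$. The sum is then $R_m(t)$.

If $m=2\kappa+1$, take $h\in(0,1)$ and set

$$
\zeta=Z^{-1}\bigl(\delta_{\sqrt t}+h^{-m}\delta_{-h\sqrt t}\bigr),\qquad Z=1+h^{-m}.
$$

Then $Z\zeta_j=t^{j/2}\bigl(1+(-1)^jh^{j-m}\bigr)$, which vanishes at $j=m$. As $h\to0$, the sum in (6) multiplied by $Z^2$ tends to $R_m(t)$. So (6) holds for some fixed $h$.

Apply Lemma 2 with this $\zeta$. The number $N\,\mathbb EI$ differs from the sum in (6) by at most

$$
\varepsilon\sum_j|f_j|+2\sum_{j>1/\varepsilon}|f_j|.
$$

For a small fixed $\varepsilon$, we obtain $\mathbb EI\le-c_1d^{-\kappa}$ with $c_1>0$. Also $\mathbb ED\le Cd^{-\kappa}$. Taking expectations in the upper bound of (4) gives a constant $\gamma>0$ with

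$$
L^*\le L(\sigma)-2\gamma d^{-\kappa}. \tag{7}
$$

**Step 3: no larger gain.** Suppose $L(\mu)\le L(\sigma)$. The Hessian of $\ell$ is positive definite. So, on $[-1,1]^p$,

$$
\ell(t_1,\dots,t_p)\ge\ell(0)+c_2\sum_it_i+c_3\sum_it_i^2
$$

with $c_2,c_3>0$. We have $\int t\,d\pi=M_1\ge0$ and $L(\sigma)\le\ell(0)+C/d$. It follows that $\rho^2\le C/d$.

Next, write

$$
I=\sum_{j<2\kappa}f_jM_j+\int R_{2\kappa-1}\,d\pi-\int R_{2\kappa-1}\,d\pi_0 . \tag{8}
$$

By Lemma 1, this is at least $c_4D-Cd^{-\kappa}$ with $c_4>0$. The lower bound in (4) now gives

$$
0\ge(pc_4-Cd^{-1/2})D-Cd^{-\kappa}.
$$

Thus $D\le Cd^{-\kappa}$. Consequently,

$$
\int t^{2\kappa}d\pi\le Cd^{-\kappa},\qquad
L(\mu)-L(\sigma)=pI+O(d^{-\kappa-1/2})\ge-Cd^{-\kappa}. \tag{9}
$$

Take $c\le\gamma$. Then (7) and (9) prove (i). Every $\mu$ in the theorem satisfies $L(\mu)\le L(\sigma)-\gamma d^{-\kappa}$, so (9) applies to it. Markov's inequality gives (ii).

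**Step 4: close pairs.** Let $\mu$ and $\nu$ be as in (iii). Let $\pi_\nu\le\pi$ be the image of $\nu\otimes\nu$ under $(x,y)\mapsto x\cdot y$. Applying (1) to the normalization of $\nu$ gives

$$
\int t^{2\kappa}d\pi_\nu\ge(1-2c)s_{2\kappa},\qquad \int t^{2\kappa+1}d\pi_\nu\ge0. \tag{10}
$$

By (9), $I\le-\frac{\gamma}{2p}d^{-\kappa}$. In (8), the first sum and the function $R_{2\kappa-1}$ are nonnegative. Also $\int R_{2\kappa-1}\,d\pi_0=f_{2\kappa}s_{2\kappa}+O(d^{-\kappa-1})$. Hence

$$
-\frac\gamma{2p}d^{-\kappa}\ \ge\ \int R_{2\kappa}\,d\pi_\nu-2cf_{2\kappa}s_{2\kappa}-Cd^{-\kappa-1}.
$$

If $c$ is small enough, this yields

$$
\int R_{2\kappa}\,d\pi_\nu\le-\frac\gamma{4p}d^{-\kappa}. \tag{11}
$$

Suppose first that $\lambda_0$ is admissible. Then $R_{2\kappa}(t)\ge f_{2\kappa+1}t^{2\kappa+1}-C\mathbf 1_{\{t\ge1-\lambda_0\}}$, with $f_{2\kappa+1}\ge0$. By (10) and (11), $P_\nu(\lambda_0)\ge\gamma d^{-\kappa}/(4pC)$.

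In general, use $|R_{2\kappa}(t)|\le C|t|^{2\kappa+1}$ and $|t|^{2\kappa+1}=2t_+^{2\kappa+1}-t^{2\kappa+1}$, where $t_+=\max(t,0)$. By (9)–(11), there is $c_5>0$ such that, for every $q\in(0,1)$,

$$
c_5d^{-\kappa}\le\int t_+^{2\kappa+1}d\pi_\nu\le qCd^{-\kappa}+P_\nu(1-q).
$$

Choose $q$ with $qC\le c_5/2$, and put $\lambda_0=1-q$. Decreasing $c$ if necessary proves (iii) in both cases. ∎

### A.4 Proof of Corollary 4

Almost surely each user is embedded at a single point. These points are independent samples from a minimizer $\mu$. For each of the three linkages:

- A user at distance greater than $\lambda$ from all others is recovered.
- Two recovered users are at distance at least $\lambda$, since merging would otherwise continue below height $\lambda$.

The first fact, Theorem 3(ii) and a union bound give the first assertions of (a) and (b).

For the second assertion of (a), let $w(x)$ be the mass of the cap of radius $\lambda_0$ around $x$. By Theorem 3(ii) and Markov's inequality, the set $B=\{w\le C_1d^{-\kappa}\}$ has mass at least $1-c$ for a suitable constant $C_1$. Let $Z$ count the pairs of users that lie in $B$ and are within distance $\lambda_0$. Theorem 3(iii) gives $\mathbb EZ\ge\binom k2cd^{-\kappa}$. Only overlapping pairs are correlated, so

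$$
\operatorname{Var}Z\le\mathbb EZ+k^3C_1^2d^{-2\kappa}.
$$

A perfect cut requires $Z=0$, and Chebyshev's inequality gives the claim.

For the second assertion of (b), we may assume $k>d^\kappa/c$ by enlarging $C'$. Let $\mu_k$ be the empirical measure of the $k$ points. We have $0\le\ell\le\log(p+1)$, and $p+1$ uniform indices are distinct except with probability $O(1/k)$. Hence $\mathbb EL(\mu_k)\le L^*+O(1/k)$.

Since $L(\mu_k)\ge L^*$, Markov's inequality shows that $\mu_k$ satisfies the hypothesis of Theorem 3 with probability $1-O(d^\kappa/k)$. On this event, let $\nu$ give mass $1/k$ to each recovered user. The second fact gives $P_\nu(\lambda_0)\le1/k<cd^{-\kappa}$. By Theorem 3(iii), $\nu$ has mass less than $1-c$. ∎

### A.5 Proof of Corollary 5

Give the users independent points drawn from a minimizer of $L$. The negatives come from distinct users except with probability $O(1/k)$. So the minimum of the finite loss is at most $L^*+O(1/k)$.

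Now take a minimizing assignment, and let $\mu$ be the law of the anchor's embedding. Replacing the positive similarity by $1$ can only lower the loss. Allowing negatives from the anchor's own user changes the sampling law by at most $p/k$ in total variation. Therefore $L(\mu)\le L^*+O(1/k)$, and Theorem 3 applies when $C''$ is large.

Let $\nu$ be the part of $\mu$ contributed by the chosen users. Pairs from the same user contribute at most $1/k<cd^{-\kappa}$ to $P_\nu(\lambda_0)$. By Theorem 3(iii), some close pair comes from two different users. ∎

## B Proof of Proposition 6

Put $x=\beta t$ and $u=\theta e^{x}$, so that $u\le1$ for $t\le1$. Let $Q_j(x)$ be the probability that a Poisson variable of mean $x$ exceeds $j$. Put $\psi(u)=1-\log(1+u)/u$, an increasing function. We use two tests, both based on the series

$$
f=\sum_{l\ge1}\frac{(-1)^{l-1}}l\,\theta^le^{lx}\qquad(u<1).
$$

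**Test 1.** *Suppose that at some $t=q\in(0,1)$ we have*

$$
Q_j(x)>-\frac{\log(1-u^2)}{2u}.
$$

*Then $R_j>0$ on $(0,q]$, and $f^{(i)}>0$ on $(-\infty,0]$ for $1\le i\le j+1$. In particular, if $j$ is odd, then $R_j\ge0$ on $[-1,q]$.*

Indeed, for $0<t<1$ we have $R_j=\sum_l(-1)^{l-1}a_l$, where $a_l=u^lQ_j(lx)/l$. The hypothesis gives $\sum_{l\text{ even}}a_l/a_1<1$ at $q$. For a Poisson variable $Z$ of mean $x$,

$$
\frac{a_l}{a_1}=\frac{\theta^{l-1}}l\,\mathbb E\bigl[l^Z\mid Z>j\bigr].
$$

This is nondecreasing in $x$, because the conditional laws have monotone likelihood ratio. So the inequality holds on all of $(0,q]$, which proves $R_j>0$ there. Letting $t\to0$ gives $\sum_{l\text{ even}}l^j\theta^{l-1}<1$. For $t\le0$ we have $u\le\theta$, and so $f^{(i)}(t)=\beta^i\sum_l(-1)^{l-1}l^{i-1}u^l>0$ for $1\le i\le j+1$.

**Test 2.** *If $2^j\theta\le1$ and $t\in(0,1]$, then*

$$
0\le R_j(t)-u\bigl(Q_j(x)-\psi(u)\bigr)\le\tfrac12\bigl(1-Q_j(2x)\bigr).
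$$

Indeed, the Taylor polynomial of degree $j$ is $\sum_l(-1)^{l-1}b_l$, where

$$
b_l=\frac{\theta^l}l\sum_{i\le j}\frac{(lx)^i}{i!}=\frac{u^l}l\bigl(1-Q_j(lx)\bigr).
$$

Since $b_{l+1}\le2^j\theta b_l$, the polynomial lies between $b_1-b_2$ and $b_1$.

**Part (a).** Let $\beta\to\infty$ with $j=\beta+(z+o(1))\sqrt\beta$. Then $2^j\theta\le1$ eventually. Uniformly for $t=1-w'\tau$ with $0\le w'\le\log2$, we have

$$
u\to e^{-w'},\qquad Q_j(x)\to1-\Phi(z),\qquad Q_j(2x)\to1.
$$

Note that $1-\Phi(z_*)=\psi(1)=1-\log2>\log(4/3)$. At $q=1-\tau\log2$, the right side of Test 1 tends to $\log(4/3)$.

If $z<z_*$, the two tests show that $R_j>0$ on $(0,1]$. The same holds for every smaller index, because $Q_j$ decreases in $j$. If $z>z_*$, Test 2 gives $R_j(1)<0$. Hence $m=\beta+(z_*+o(1))\sqrt\beta$, which is the formula for $\kappa$.

Now take $j=2\kappa+1$, which corresponds to $z=z_*$. We may assume $w<\log2$. Test 1 gives $f_j>0$ and $R_j\ge0$ on $[-1,q]$. Since $\psi(e^{-w})<\psi(1)$, Test 2 gives $R_j>0$ on $[q,1-w\tau]$. So $w\tau$ is admissible.

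**Part (b).** If $2^j\theta e^\beta<1$, the terms of $\sum_l(-1)^{l-1}l^ju^l$ strictly decrease in size for all $t\le1$. Then $f^{(j+1)}>0$ there, and $R_j>0$ on $(0,1]$. Hence $m\ge\log_2(1/\theta)-\beta/\log2$.

Conversely, choose $j$ with $2\le2^j\theta<4$. Then $f_{j+1}$ has the sign of

$$
1-2^j\theta+3^j\theta^2-\cdots.
$$

From the second term on, the ratio of consecutive sizes is at most $(3/2)^j\theta$, which tends to zero as $p\to\infty$. So $f_{j+1}<0$ for large $p$, and $m\le j$. Since $\log_2(1/\theta)=\log_2p+o(1)$, the claim follows.

**Part (c).** Here $\beta=100/7$ and $2^{17}\theta<1$. Also $u/e^{\beta(t-1)}\in[0.9999,1]$ for every $p\le64$.

At $t=0.85$, we have $Q_{17}(x)>0.068$, while the right side of Test 1 is below $0.060$. Hence $R_j>0$ on $(0,0.85]$ for all $j\le17$. Moreover, $f_{17}>0$ and $R_{17}\ge0$ on $[-1,0.85]$.

Both $Q_{15}(x)$ and $\psi(u)$ increase with $t$. Evaluating them at interval endpoints gives the following bounds.

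| Range of $t$ | $Q_{15}(x)$ is at least | $\psi(u)$ is at most |
|---|---|---|
| $[0.85,\,0.93]$ | 0.165 | 0.149 |
| $[0.93,\,0.98]$ | 0.261 | 0.255 |
| $[0.98,\,1]$ | 0.330 | 0.307 |

By Test 2, $R_j>0$ on $(0,1]$ for all $j\le15$.

At $t=1$, we have $Q_{16}(x)<0.270$, $\psi(u)>0.306$ and $1-Q_{16}(2x)<0.008$. Test 2 gives $R_{16}(1)<0$. Thus $m=16$ and $\kappa=8$, the temperature is not critical, and $\lambda_0=0.15$ is admissible. ∎
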